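# On the Arithmetic of Optimal Checkpoint and Verification Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protection against silent errors usually repeats a pattern of $p$ checkpoints of cost $C$ and $q$ verifications of cost $V$. To first order, the best ratio $q/p$ is $\alpha=\sqrt{C/V}$, which no pattern achieves when $\alpha$ is irrational. We ask whether an optimal pattern exists at all, and how long it is. We minimize the long-run waste of a divisible computation, with Poisson errors of rate $\lambda$ that strike only during work, perfect verifications, and rollback from the newest checkpoint to the oldest. For every $\lambda$, a finite pattern is optimal among all adaptive placements, and its checkpoint intervals strictly increase. For fixed costs and $\lambda\to0$, we compute the optimal slowdown up to $O(\lambda^{5/4})$. The coefficient of $\lambda$ is discontinuous at every rational $\alpha$. When $C/V$ is rational but not a square, optimal patterns have $\Theta(\lambda^{-1/6})$ checkpoints, and the next term is $\lambda^{7/6}$ times a nonconstant periodic function of $\log\lambda$.

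## 1 Introduction

A silent error corrupts an application without stopping it, so a checkpoint may preserve a state that is already wrong. The standard remedy is to interleave checkpoints with verifications. Both operations take time, and one must decide where to place them.

Our starting point is the model of Aupy, Benoit, Hérault, Robert, Vivien and Zaidouni [1], who study periodic patterns with $k$ checkpoints per verification, or $k$ verifications per checkpoint. Benoit, Raina and Robert [2] allow $p$ checkpoints and $q$ verifications, and show that even spacing is optimal to first order. The resulting overhead is
$$\sqrt{2\lambda(pC+qV)(1/p+1/q)},$$
which is smallest when $q/p=\alpha=\sqrt{C/V}$.

However, $\alpha$ is usually irrational. It equals $\sqrt{30}$ in two scenarios of [1]. According to this formula, every pattern is then beaten by a longer one, which suggests running the two operations on independent clocks. *Is there an optimal pattern at all, and if so, how long is it?*

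Our first contribution is exact. In the model of Section 2, a finite pattern is optimal for all parameter values. Equally spaced checkpoints are never optimal unless each one directly follows a verification.

Our second contribution concerns fixed costs and $\lambda\to0$. Let $H^*$ be the optimal expected time per unit of work. With explicit constants $h_1,h_2$ and $h_3>0$, continuous in the costs, we obtain:

| $\alpha=\sqrt{C/V}$ | Checkpoints per optimal pattern | $H^*-(1+h_1\sqrt\lambda+h_2\lambda)$ |
|---|---|---|
| $q_0/p_0$ in lowest terms | eventually $p_0$ | $-h_3\lambda/p_0+O(\lambda^{5/4})$ |
| irrational | tends to $\infty$ | $o(\lambda)$ |
| badly approximable | $\Theta(\lambda^{-1/6})$ | $-\Theta(\lambda^{7/6})$ |
| irrational, with $C/V$ rational | $\Theta(\lambda^{-1/6})$ | $-\lambda^{7/6}(\Psi(\log\lambda)+o(1))$ |

Here $\Psi$ is periodic and nonconstant, with a period given by Pell's equation. The term $h_1\sqrt\lambda$ is the known first-order overhead. To our knowledge, the later terms and the growth rate of the pattern are new.

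Section 2 presents the model and the exact results, and Section 3 derives the expansion. Section 4 gives numerical examples. We review earlier work in Section 5 and close with open questions in Section 6.

## 2 Revisiting the verification model

### 2.1 Arbitrary schedules

Let $C>0$, $V>0$, $R\ge0$ and $D\ge0$ be the checkpoint, verification, recovery and down times. Errors strike during work only, as a Poisson process of rate $\lambda=1/\mu$. A verification tells without fail whether the state is corrupted. Storage is not limited.

An execution consists of *cycles*. A cycle starts from a checkpoint known to be correct, and positions are measured in work from that point. A *schedule* consists of checkpoint positions $c_1<c_2<\cdots$ and infinitely many verification positions $v_1<v_2<\cdots$, all positive and without accumulation point. Set
$$c_0=v_0=0,\qquad t_i=c_i-c_{i-1},\qquad \ell_j=v_j-v_{j-1}.$$
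If $c_i=v_j$, the verification comes first and the checkpoint is taken only on success. We call such a checkpoint *verified*.

When a verification fails, we pay $D$ and roll back as in [1, Section 3.1]. Checkpoints are loaded from newest to oldest until a correct one is found. Each loaded checkpoint is tested at cost $V$, unless it is already known to be correct. The next cycle then begins.

Let $X$ be the Exponential position of the first error. Write $c^-(x)$ and $v^-(x)$ for the last checkpoint and verification positions at or before $x$, and $v^+(x)$ for the next verification position. The cycle saves $c^-(X)$ units of work and lasts
$$\tau=v^+(X)+V\,\#\{j\ge1:v_{j-1}<X\}+C\,\#\{i\ge1:c_i<X\}+D+R+\gamma(X),$$
where
$$\gamma(x)=(C+R+V)\,\#\{i:x<c_i<v^+(x)\}+V\,\mathbf 1\{c^-(x)>v^-(x)\}.$$
The first term of $\gamma$ pays for writing, loading and rejecting the corrupted checkpoints. The second pays for testing the correct one.

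The *slowdown* is $H=\mathbb E\tau/\mathbb Ec^-(X)$, and the waste is $1-1/H$. Let $H^*$ be the infimum of $H$, and set $J=\mathbb E\tau-H^*\mathbb Ec^-(X)$. Then $J\ge0$, with equality exactly for optimal schedules. Explicitly,
$$J=D+R+\sum_j e^{-\lambda v_{j-1}}(\ell_j+V)-\sum_i e^{-\lambda c_i}(H^*t_i-C)+\mathbb E\gamma(X).\tag{1}$$
Let $n_j$ be the number of checkpoints in the open interval $(v_{j-1},v_j)$. If $n_j>0$ and the first of them is at $c$, this interval contributes to $\mathbb E\gamma(X)$ the amount
$$(C+R+V)\sum_{v_{j-1}<c_i<v_j}\big(e^{-\lambda v_{j-1}}-e^{-\lambda c_i}\big)+V\big(e^{-\lambda c}-e^{-\lambda v_j}\big).\tag{2}$$

Adaptive or randomized placement cannot beat $H^*$. Within a cycle, one only observes that all verifications so far have succeeded. Given the past and the random choices, each cycle therefore follows some schedule, for which $J\ge0$. This also covers strategies that resume in the middle of a pattern after a rollback.

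### 2.2 Periodic patterns

A *pattern* is a periodic schedule whose period $S$ is the position of its first verified checkpoint. We define $p$ and $q$ by $S=c_p=v_q$.

**Proposition 1.** *For all parameter values, some pattern is optimal. In every optimal schedule, each unverified checkpoint $c_i$ satisfies*
$$1-e^{-\lambda t_{i+1}}=\lambda t_i+\lambda\rho_i/H^*\quad\text{with }\rho_i\in\{R,R+V\},\tag{3}$$
*and hence $t_{i+1}\ge t_i+\lambda t_i^2/2$. Each $v_j$ that is not a checkpoint position satisfies*
$$\mu(e^{\lambda\ell_j}-1)=\ell_{j+1}+V+(C+R+V)n_{j+1}-V\mathbf 1\{n_j>0\}.\tag{4}$$

*Proof.* We first show that the infimum is attained. Along a minimizing sequence, $\mathbb E\tau\le H\mu$ is bounded. All operations in $[0,x]$ are executed with probability at least $e^{-\lambda x}$, so their number is bounded for each $x$. Extract a subsequence along which every $c_i$ and $v_j$ converges in $[0,\infty]$, placing missing checkpoints at $\infty$. Merge equal limits of the same type, and discard those at $0$ or $\infty$.

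For almost every $X$, the positions $c^-(X)$ and $v^\pm(X)$ converge, and strict inequalities between limits eventually hold along the sequence. Thus $\tau$ for the limit is at most the lower limit of $\tau$. By Fatou's lemma, the limit has finite $\mathbb E\tau$, hence infinitely many verifications. By dominated convergence for $c^-(X)$, it is optimal.

An optimal schedule has no last checkpoint $c_n$, since adding one at a distant $v_j$ would change $J$ by $e^{-\lambda v_j}(C-H^*(v_j-c_n))<0$.

Now move an unverified checkpoint $c_i$ to a nearby position $c$. By (1) and (2), $J$ equals a constant plus
$$K(c)=-\rho_ie^{-\lambda c}-H^*\big[(c-c_{i-1})e^{-\lambda c}+(c_{i+1}-c)e^{-\lambda c_{i+1}}\big].$$
Here $\rho_i=R$ if $c_i$ is the first checkpoint of its open verification interval, and $\rho_i=R+V$ otherwise. The equation $K'(c_i)=0$ is (3), and the inequality follows from $-\log(1-z)\ge z+z^2/2$. Differentiating with respect to $v_j$ gives (4).

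Suppose that no checkpoint is verified. By (3), $\lambda t_i$ increases to some $z\in(0,1]$ with $z\le1-e^{-z}$, which is impossible. So let $S$ be the position of the first verified checkpoint. By memorylessness, $0=J=J_0+e^{-\lambda S}J'$, where $J_0$ depends only on the operations in $[0,S]$, and $J'\ge0$ is the value of the rest of the schedule. Hence $J_0\le0$. Repeating $[0,S]$ gives the value $J_0/(1-e^{-\lambda S})\le0$, so this pattern is optimal. ∎

In particular, the evenly spaced patterns of [1, 2] are never exactly optimal when they contain an unverified checkpoint. The next result gives a condition under which one checkpoint per pattern suffices.

**Proposition 2.** *If $2H^*\sqrt{V\mu}\le C+R+V$, every optimal pattern has $p=1$.*

*Proof.* Adding a verification in the middle of $(v_{j-1},v_j)$ does not increase $\gamma$. It changes the first sum in (1) by a positive multiple of $V-\frac{\ell_j}2(e^{\lambda\ell_j/2}-1)$. Optimality therefore implies $\ell_j\le2\sqrt{V\mu}$.

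Suppose that $n_j>0$, and let $c_i$ be the last checkpoint in $(v_{j-1},v_j)$. From $K'(c_i)=0$ we get $e^{\lambda c}K'(c)\le2\lambda H^*(c-c_i)$ on $[c_i,v_j]$. By integration,
$$K(v_j)-K(c_i)\le H^*(v_j-c_i)\big(e^{-\lambda c_i}-e^{-\lambda v_j}\big).$$
Once at $v_j$, the checkpoint becomes verified, which by (2) saves $(C+R+V)(e^{-\lambda v_{j-1}}-e^{-\lambda v_j})$. Since $H^*\ell_j\le C+R+V$, the move strictly decreases $J$, a contradiction. ∎

## 3 Coupling the two periods

From now on the costs are fixed and $\lambda\to0$. Implied constants depend only on the costs. Set
$$T=\sqrt{2C\mu},\qquad L=\sqrt{2V\mu},\qquad \alpha=T/L,\qquad\delta=\lambda^{1/4},\qquad h_1=\sqrt{2C}+\sqrt{2V}.$$

### 3.1 Isolating the coupling cost

Let $\varphi(z)=e^z-1-z\ge0$. Define $\ell^*,t^*>0$ by $\varphi(\lambda\ell^*)=\lambda V$ and $\varphi(-\lambda t^*)=\lambda C/H^*$. For a schedule with infinitely many checkpoints, let
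$$\Delta=\mu\sum_je^{-\lambda v_{j-1}}\varphi\big(\lambda(\ell^*-\ell_j)\big)+\mu H^*\sum_ie^{-\lambda c_i}\varphi\big(\lambda(t_i-t^*)\big)+\mathbb E\gamma(X).\tag{5}$$
The two sums penalize departures from the ideal intervals, and the last term penalizes unverified checkpoints.

**Proposition 3.** *We have $J=\Delta-\Delta^*$, where $\Delta^*=\min\Delta=O(1)$, and*
$$H^*=1+h_1\sqrt\lambda+\Big(\frac C3+\frac{2V}3+\sqrt{CV}+D+R+\Delta^*\Big)\lambda+O(\lambda^{3/2}).$$

*Proof.* The definitions give, for all $\ell$ and $t$,
$$\ell+V=(\mu+\ell^*+V)(1-e^{-\lambda\ell})+\mu\varphi(\lambda(\ell^*-\ell)),$$
$$H^*t-C=(\mu H^*-H^*t^*+C)(e^{\lambda t}-1)-\mu H^*\varphi(\lambda(t-t^*)).$$
After substitution in (1), the first terms telescope. Thus $J-\Delta$ does not depend on the schedule, and $\min J=0$ gives
$$\mu H^*=\mu+H^*t^*-C+\ell^*+V+D+R+\Delta^*.\tag{6}$$

The pattern with $p=q=1$ and $S=\sqrt\mu$ shows that $H^*=1+O(\sqrt\lambda)$. Inverting the series of $\varphi$ yields
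$$\ell^*=L-V/3+O(\sqrt\lambda),\qquad H^*t^*=T\sqrt{H^*}+C/3+O(\sqrt\lambda).$$
The schedule with all $t_i=t^*$ and all $\ell_j=\ell^*$ has bounded $\gamma$, so $\Delta^*=O(1)$. Now (6) gives $H^*=1+\lambda(T+L)+O(\lambda)$, whence $T\sqrt{H^*}=T+C+\sqrt{CV}+O(\sqrt\lambda)$. Substituting in (6) once more completes the proof. ∎

A family of patterns, indexed by $\lambda$, is *regular* if, uniformly in $i$ and $j$,
$$p=O(1/\delta),\qquad t_i=T(1+O(\delta)),\qquad\ell_j=L(1+O(\delta)).$$

**Proposition 4.** *Optimal patterns are regular.*

*Proof.* The first period contributes $(1-e^{-\lambda S})\Delta^*=O(\min(1,\lambda S))$ to (5), and all terms are nonnegative. Let $n\le p$ be the first index with $c_n\ge\min(S,\mu)$. An interval $t_i>\mu$ with $i\le n$ would contribute $\Omega(\mu)$, because $c_{i-1}<\mu$ and $e^{-z}\varphi(z)$ increases for $z>0$. So there is none, and $c_n\le2\mu$. As $\varphi(z)\ge z^2/3$ on $[-1,1]$, we obtain
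$$\sum_{i\le n}(t_i-t^*)^2=O(c_n).\tag{7}$$

The mean $\bar t=c_n/n$ therefore satisfies $(\bar t-t^*)^2=O(\bar t)$. Since $t^*=T+O(1)$, this gives $\bar t=T+O(\sqrt T)$, and the sum in (7) is $O(nT)$. At least half of these $t_i$ thus exceed $T/2$. By Proposition 1, those that do are pairwise at least $\lambda T^2/8=C/4$ apart. Any $k$ such numbers contribute at least $(C/4)^2(k^3-k)/12$ to (7). Hence $n^2=O(T)$, that is, $n=O(1/\delta)$. Then $c_n=O(\delta^{-3})<\mu$, which forces $n=p$.

Now that $\lambda S=O(\delta)$, (5) also gives $\sum_{j\le q}(\ell_j-\ell^*)^2=O(S)$. Since $\sqrt S=o(T)$, we have $t_i\sim T$ and $\ell_j\sim L$ uniformly. Therefore $q=O(1/\delta)$ and $n_j=O(1)$, and the mean of the $\ell_j$ is $L+O(\sqrt L)$. By (3) and (4), consecutive intervals of either type within a period differ by $O(1)$. Each interval is thus within $O(1/\delta)$ of the corresponding mean, which proves the claim. ∎

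### 3.2 With an arbitrary cost ratio

We now measure checkpoint positions in units of verification intervals. Define
$$m=\min(\alpha,1),\quad A=C+R+(1-m)V,\quad\beta=\frac{mV}A,\quad\kappa=\beta+\frac12,\quad\varepsilon=\frac{A(1+\alpha)}L.$$
Note that $\varepsilon$ is a constant multiple of $\sqrt\lambda$. The remaining constants of the introduction are
$$h_3=\frac{A\kappa}\alpha,\qquad h_2=\frac C3+\frac{2V}3+\sqrt{CV}+D+R+\frac{(1-m)V}2+h_3.$$

A *chain* is a real sequence $y_0=0,y_1,\dots,y_p=q$, with $p\ge1$ and $q$ an integer. It is *primitive* if none of $y_1,\dots,y_{p-1}$ is an integer. Let $d_i=y_i-y_{i-1}$, let $\theta_i=\{y_i\}$ be the fractional part, and let $\langle\cdot\rangle$ denote the average over $1\le i\le p$. Set
$$\sigma^2=\langle(d_i-\alpha)^2\rangle,\qquad F(y)=\frac{\sigma^2}{2\varepsilon}+\big\langle\theta_i+\beta\mathbf 1\{\theta_i>0\}\big\rangle.$$
For a reduced fraction $a/b$, the straight chain $y_i=ia/b$, $0\le i\le b$, has
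$$F=\kappa-\frac\kappa b+\frac{(a/b-\alpha)^2}{2\varepsilon}.\tag{8}$$
Letting $a/b\to\alpha$ shows that $\inf F\le\kappa$.

For $0<s\le1$, consider the chain $y^s_i=iq/p-s\varepsilon\,i(p-i)/2$. We call $y^1$ a *parabola*. Let
$$\nu_s(p,q)=\#\{(i,j)\in\mathbb Z^2:0<i<p,\ y_i^s<j<iq/p\}+\frac{\gcd(p,q)-1}2.$$

**Proposition 5.** *The minimum of $F$ is attained by a primitive parabola. It equals $\kappa-G(\varepsilon)$, where*
$$G(\varepsilon)=\max_{p\ge1,\ q\in\mathbb Z}\left[\frac{\kappa-\nu_1(p,q)}p+\frac{\varepsilon(p^2-1)}{24}-\frac{(q/p-\alpha)^2}{2\varepsilon}\right].$$

*Proof.* For fixed $(p,q)$, the function $F$ is lower semicontinuous and coercive, so it has a minimizer. Cut this minimizer at its integer terms. After translation, each piece is a primitive chain that is optimal for its own endpoints, and $F$ is a weighted average over the pieces. Differentiation gives $d_{i+1}-d_i=\varepsilon$ within a piece, so each piece is a parabola.

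For the chain $y^s$,
$$\sigma^2=(q/p-\alpha)^2+s^2\varepsilon^2(p^2-1)/12.\tag{9}$$
Hence only finitely many parabolas have $F\le\kappa+1$, and the minimum is attained.

Next, $\sum_{i=1}^p\{iq/p\}=(p-\gcd(p,q))/2$. Lowering $iq/p$ to $y_i^s$ decreases its fractional part by the displacement, and adds one for each integer in $(y_i^s,iq/p]$. Therefore $\sum_i\theta_i=(p-1)/2+\nu_s-s\varepsilon(p^3-p)/12$. It follows that
$$\kappa-F(y^s)\ge\frac{\kappa-\nu_s}p+(2s-s^2)\frac{\varepsilon(p^2-1)}{24}-\frac{(q/p-\alpha)^2}{2\varepsilon},\tag{10}$$
with equality when $y^s$ is primitive. Taking $s=1$ gives the formula. ∎

**Proposition 6.** *For all fixed costs, as $\lambda\to0$,*
$$H^*=1+h_1\sqrt\lambda+\Big(h_2-\frac A\alpha G(\varepsilon)\Big)\lambda+O(\lambda^{5/4}).$$

*Proof.* Consider a regular pattern. Then $\lambda S=O(\delta)$, while $t^*-T$ and $\ell^*-L$ are bounded. Expanding (5) over one period gives
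$$\Delta=U+\frac1S\int_0^S\gamma(x)\,dx+O(\delta),\qquad U=\frac1{2S}\Big[\sum_{i\le p}(t_i-T)^2+\sum_{j\le q}(\ell_j-L)^2\Big],\tag{11}$$
and both main terms are bounded.

Let $x(y)$ be the piecewise linear function with $x(j)=v_j$, and define the chain of the pattern by $x(y_i)=c_i$. This chain is primitive, $d_i=\alpha+O(\delta)$, and $S=p\alpha L(1+O(\delta))$.

*The integral.* A verified checkpoint contributes nothing to it. An unverified one contributes
$$(C+R+V)(c_i-v^-(c_i))+V\min\big(t_{i+1},\,v^+(c_i)-c_i\big),$$
which equals $L[(C+R+V)\theta_i+V\min(\alpha,1-\theta_i)+O(\delta)]$. Let $\psi(y)=\{y\}(1-\{y\})/2$, a periodic Lipschitz function. Integrating $\psi'(y)=\frac12-\{y\}$ shows that, for $0\le\theta<1$,
$$\mathbf 1\{\theta>0\}\min(\alpha,1-\theta)=m\mathbf 1\{\theta>0\}-m\theta+\frac{m(1-m)}2-\big[\psi(\theta+m)-\psi(\theta)\big].$$
If $m=1$, the bracket vanishes. Otherwise $m=\alpha$, and at $\theta_i$ the bracket equals $\psi(y_{i+1})-\psi(y_i)+O(\delta)$, whose main part telescopes over a period. In both cases,
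$$\frac1S\int_0^S\gamma=\frac{(1-m)V}2+\frac A\alpha\big\langle\theta_i+\beta\mathbf 1\{\theta_i>0\}\big\rangle+O(\delta).\tag{12}$$

*Lower bound.* Jensen's inequality on each $[y_{i-1},y_i]$ gives
$$\sum_{j\le q}(\ell_j-L)^2=\int_0^q(x'(y)-L)^2\,dy\ge\sum_{i\le p}\frac{(t_i-Ld_i)^2}{d_i}.$$
Moreover, for $d>0$,
$$(t-T)^2+\frac{(t-Ld)^2}d\ge\frac{L^2(d-\alpha)^2}{1+d},\tag{13}$$
with equality at $t=d(T+L)/(1+d)$. Hence $U\ge\frac A\alpha\frac{\sigma^2}{2\varepsilon}-O(\delta)$. By Proposition 4, the chain $y$ of an optimal pattern satisfies
$$\Delta^*\ge\frac{(1-m)V}2+\frac A\alpha F(y)-O(\delta).$$

*Upper bound.* Start instead from a primitive parabola $y$ that minimizes $F$. Since $F(y)\le\kappa$, (9) gives $p=O(1/\delta)$ and $d_i=\alpha+O(\delta)$. Choose
$$t_i=\frac{d_i(T+L)}{1+d_i}.$$
Let $\tilde x$ be piecewise linear with $\tilde x(y_i)=c_i$, and place the verifications at $v_j=\tilde x(j)$.

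All slopes of $\tilde x$ are $L(1+O(\delta))$, so this pattern is regular. Each interior term of its chain lies within $O(\delta)$ of $y_i$, strictly between the same two integers. Thus (12) holds with the $\theta_i$ of $y$. Jensen's inequality on each $[j-1,j]$ gives
$$\sum_{j\le q}(\ell_j-L)^2\le\int_0^q(\tilde x'-L)^2=\sum_{i\le p}\frac{(t_i-Ld_i)^2}{d_i},$$
and (13) is an equality. Therefore $\Delta\le\frac{(1-m)V}2+\frac A\alpha\min F+O(\delta)$.

The two bounds determine $\Delta^*$ up to $O(\delta)$, and Propositions 3 and 5 give the result. ∎

The pattern built in this proof has $J=O(\delta)$ and $\mathbb Ec^-(X)\sim\mu$, so its slowdown is $H^*+O(\lambda^{5/4})$. Comparing the two bounds also shows that every optimal pattern, with chain $y$, satisfies
$$F(y)=\min F+O(\delta),\qquad U=\frac A\alpha\frac{\sigma^2}{2\varepsilon}+O(\delta).\tag{14}$$

### 3.3 With rational and irrational ratios

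Recall that $\alpha$ is *badly approximable* if there is $\eta>0$ such that $|b\alpha-a|\ge\eta/b$ for all integers $a$ and $b\ge1$. Every quadratic irrational has this property.

**Proposition 7.** *Fix the costs, let $\lambda\to0$, and let $(p,q)$ be the counts of any optimal pattern.*

1. *If $\alpha=q_0/p_0$ in lowest terms, then $(p,q)=(p_0,q_0)$ for all small $\lambda$, and*
$$H^*=1+h_1\sqrt\lambda+(h_2-h_3/p_0)\lambda+O(\lambda^{5/4}).$$
2. *If $\alpha$ is irrational, then $p\to\infty$ and $H^*=1+h_1\sqrt\lambda+h_2\lambda+o(\lambda)$.*
3. *If $\alpha$ is badly approximable, then $p=\Theta(\lambda^{-1/6})$, $|Vq^2-Cp^2|=O(1)$, and*
$$H^*=1+h_1\sqrt\lambda+h_2\lambda-\Theta(\lambda^{7/6}).$$

*Proof.* Fix a reduced fraction $a/b$ and a primitive chain, extended by $y_{i+p}=y_i+q$. For each $r$, the numbers $y_{r+k}-ka/b$, $1\le k\le b$, lie in some interval $[w-\omega_r,w]$ with $\omega_r=\sum_{k=2}^b|d_{r+k}-a/b|$. Since $\lfloor y_{r+k}\rfloor\le\lfloor w+ka/b\rfloor$, we have
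$$\{y_{r+k}\}\ge\{w+ka/b\}-\omega_r.$$
The mean over $k$ of $\{w+ka/b\}$ is at least $\frac12-\frac1{2b}$. The mean over $r$ of $\omega_r$ is at most $|b\alpha-a|+b\sigma$. Consequently,
$$F\ge\kappa+\frac{\sigma^2}{2\varepsilon}-b\sigma-|b\alpha-a|-\frac1{2b}-\frac\beta p.\tag{15}$$

We apply (15) to primitive chains with $F\le\min F+O(\delta)$. These include the minimizing parabolas and, by (14), the chains of optimal patterns. They satisfy $|q/p-\alpha|\le\sigma=O(\sqrt\varepsilon)$. In each case, the expansion of $H^*$ follows from our estimate of $G$ and Proposition 6.

*Case 1.* Taking $a/b=\alpha$ in (15) gives $F\ge\kappa-\frac1{2p_0}-\frac\beta p-O(\varepsilon)$, while (8) gives $\min F\le\kappa-\kappa/p_0$. If $q/p\ne\alpha$, then $\sigma\ge1/(pp_0)$, so $p\ge2p_0$ for small $\varepsilon$. If $q/p=\alpha$, then $p_0$ divides $p$. Thus every pair other than $(p_0,q_0)$ misses the minimum by at least $\beta/(2p_0)-O(\varepsilon)$, and is excluded. It follows that $G=\kappa/p_0+O(\varepsilon)$.

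*Case 2.* Since $q/p\to\alpha$, we have $p\to\infty$. In (15), let $\varepsilon\to0$, and then let $a/b$ run through the convergents of $\alpha$. This gives $\liminf F\ge\kappa$, so $G\to0$.

*Case 3.* For every $N\ge1$, Dirichlet's theorem provides a reduced fraction with $b\le N$ and $|b\alpha-a|\le1/N$. Necessarily $b\ge\eta N$. By (8),
$$G\ge\frac\kappa N-\frac1{2\varepsilon\eta^2N^4}.$$
Taking $N$ to be a large constant times $\varepsilon^{-1/3}$ gives $G=\Omega(\varepsilon^{1/3})$.

Conversely, take $N=\varepsilon^{-1/3}$ and write $\sigma=z\varepsilon^{2/3}$. As $\sigma\ge\eta/p^2$, (15) yields
$$F\ge\kappa+\varepsilon^{1/3}\Big(\frac{z^2}2-z-1-\frac1{2\eta}-\beta\sqrt{z/\eta}\Big).$$
The expression in parentheses is bounded below and tends to infinity with $z$. Since $\delta=o(\varepsilon^{1/3})$, we conclude that
$$G=\Theta(\varepsilon^{1/3}),\qquad\sigma=O(\varepsilon^{2/3}),\qquad p=\Omega(\varepsilon^{-1/3}).\tag{16}$$

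For an optimal pattern, (14) now gives $U=O(\varepsilon^{1/3})$. Its intervals $t_1,\dots,t_p$ are at least $C/4$ apart, so $U=\Omega((p^2-1)/T)$. Hence $p=O(\varepsilon^{-1/3})$. Finally, $|Vq^2-Cp^2|\le Vp\sigma(q+\alpha p)=O(1)$. ∎

The exponent has a simple interpretation. Aligning one checkpoint in $p$ with a verification lowers the slowdown by about $\lambda/p$. Stretching the two periods to make this possible costs about $\sqrt\lambda\,(q/p-\alpha)^2\approx\sqrt\lambda/p^4$. The two effects balance at $p\approx\lambda^{-1/6}$.

### 3.4 With commensurable costs

Suppose that $C/V=k/k'$ for positive integers $k,k'$, as happens whenever costs are given in whole seconds. If $\alpha$ is rational, the first case of Proposition 7 applies. Otherwise, Pell's equation $a^2-kk'b^2=1$ has a solution in positive integers, and we set $u=a+b\sqrt{kk'}$.

**Proposition 8.** *If $C/V$ is rational and $\alpha$ is irrational, then as $\lambda\to0$,*
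$$H^*=1+h_1\sqrt\lambda+h_2\lambda-\lambda^{7/6}\big(\Psi(\log\lambda)+o(1)\big),$$
*where $\Psi$ is positive, continuous, nonconstant, and has period $6\log u$.*

*Proof.* Let $f(\varepsilon)=\varepsilon^{-1/3}G(\varepsilon)$. Introduce the lattice and the open lenses
$$\Lambda_\varepsilon=\big\{\big(\varepsilon^{1/3}i,\ \varepsilon^{-1/3}(j-\alpha i)\big):i,j\in\mathbb Z\big\},$$
$$Z_s(P,Q)=\big\{(\xi,\zeta):0<\xi<P,\ \ 0<Q\xi/P-\zeta<s\,\xi(P-\xi)/2\big\}.$$
If $(P,Q)\in\Lambda_\varepsilon$ is the image of $(p,q)$, then $\nu_s$ is the number of lattice points in $Z_s(P,Q)$, plus half the number on the open segment from $0$ to $(P,Q)$. By (10),
$$f(\varepsilon)\ge\frac{\kappa-\nu_s}P+(2s-s^2)\frac{P^2}{24}-\frac{Q^2}{2P^2}-\frac{\varepsilon^{2/3}}{24},\tag{17}$$
with equality for $s=1$ and a minimizing primitive parabola. For that parabola, (9) and (16) show that $P=\Theta(1)$ and $Q=O(1)$.

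The shear $(\xi,\zeta)\mapsto(\xi+\varepsilon^{2/3}\zeta/(2\alpha),\zeta)$ tends to the identity and maps $\Lambda_\varepsilon$ onto
$$\Lambda'_\varepsilon=\Big\{\Big(\varepsilon^{1/3}\frac{j+\alpha i}{2\alpha},\ \varepsilon^{-1/3}(j-\alpha i)\Big):i,j\in\mathbb Z\Big\}.$$
Multiplication by $u$ permutes the numbers $j+\alpha i$ and divides their conjugates $j-\alpha i$ by $u$. Hence $\Lambda'_{u^3\varepsilon}=\Lambda'_\varepsilon$.

Say that a sequence $\varepsilon_n\to0$ has *phase* $x>0$ if $\varepsilon_nu^{3r_n}\to x$ for some integers $r_n$. In that case $\Lambda_{\varepsilon_n}=M_n\Lambda'_x$, for linear maps $M_n$ tending to the identity. Let $\tilde\varepsilon_n$ be another sequence with phase $x$, with maps $\tilde M_n$. We claim that
$$\liminf f(\tilde\varepsilon_n)\ge\limsup f(\varepsilon_n).$$

Take a subsequence of $(\varepsilon_n)$ that realizes the upper limit. By discreteness, we may assume that its minimizers are $M_nw$ for a fixed $w=(P,Q)\in\Lambda'_x$ with $P>0$, and that their counts $\nu_1$ have a fixed value $\nu$. The upper limit is then
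$$\frac{\kappa-\nu}P+\frac{P^2}{24}-\frac{Q^2}{2P^2}.\tag{18}$$

Fix $s<1$. Only finitely many points $z\in\Lambda'_x$ are relevant, since all the lenses lie in a bounded region. Suppose that $\tilde M_nz\in Z_s(\tilde M_nw)$ for infinitely many $n$. Then $z$ lies in the closure of $Z_s(w)$ and is not collinear with $w$, so $z\in Z_1(w)$. This is an open condition, so $M_nz\in Z_1(M_nw)$ for large $n$. Linear maps also preserve the number of lattice points on the segment. Thus the count $\nu_s$ of $\tilde M_nw$ is eventually at most $\nu$. Applying (17) and letting $s\to1$ proves the claim.

It follows that $f$ has a common limit $\Phi(x)$ along all sequences with phase $x$. Clearly $\Phi(u^3x)=\Phi(x)$, and $\Phi>0$ by (16). If $x_n\to x$, choose $\varepsilon_n=x_nu^{-3r_n}\to0$ with $|f(\varepsilon_n)-\Phi(x_n)|<1/n$. This sequence has phase $x$, so $\Phi$ is continuous. Every sequence tending to $0$ has a subsequence with a phase, so $f(\varepsilon)-\Phi(\varepsilon)\to0$.

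Finally, in (18) we have $(P,Q)=(x^{1/3}P_1,x^{-1/3}Q_1)$ with $(P_1,Q_1)\in\Lambda'_1$. So at each $x$, the function $\Phi$ agrees with one of countably many nonconstant Laurent polynomials in $x^{1/3}$. Its level sets are therefore countable, and it is not constant. Proposition 6 concludes the proof, as $\lambda^{5/4}=o(\lambda^{7/6})$. ∎

## 4 Evaluation

The values below come from the formulas, not from simulations.

### 4.1 Frequent errors and cheap verifications

The first scenario of [1, Section 4.2] has $C=R=600$ s, $V=20$ s, $D=0$ and $\mu=3153.6$ s. In our model, a pattern with one checkpoint and $q$ equal intervals $\ell$ has slowdown
$$H=\frac{(\ell+V)\sum_{j=1}^qe^{\lambda j\ell}+C+R(e^{\lambda q\ell}-1)}{q\ell}.$$
With $q=4$ and $\ell=350$ s, this gives $H^*<2.08$. Hence $2H^*\sqrt{V\mu}<1050$ s, whereas $C+R+V=1220$ s. By Proposition 2, restricting to one checkpoint per pattern loses nothing here, although $\alpha=\sqrt{30}$ is irrational.

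For these costs $u=11+2\sqrt{30}$, so the period in Proposition 8 corresponds to a factor $u^6\approx1.1\times10^8$ in the error rate. The oscillation is thus of theoretical interest only.

### 4.2 Comparable costs

Take $C=R=60$ s and $V=30$ s, so that $\alpha=\sqrt2$ and $\kappa=3/4$. The maximizers in Proposition 5 are:

| $\mu$ | $\varepsilon$ | $(p,q)$ | $q^2-2p^2$ | $G(\varepsilon)$ |
|---|---|---|---|---|
| 0.876 hours | 0.666 | $(1,1)$ | $-1$ | 0.621 |
| 8.76 hours | 0.211 | $(2,3)$ | $1$ | 0.384 |
| 1 year | 0.00666 | $(5,7)$ | $-1$ | 0.141 |

These pairs optimize the asymptotic formula; we have not certified them for the exact model. They show how slowly the pattern grows: errors ten thousand times rarer call for only five checkpoints.

## 5 Related work

### 5.1 Checkpoints and verifications

For fail-stop failures, Young [3] gave the first-order period and Daly [4] a higher-order estimate. Only one period is involved there, so no question of commensurability arises.

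We take the verification model and the rollback protocol from [1]. The closest result is the first-order optimality of balanced patterns [2]. Our results agree with it at that order, and determine the existence, size and shape of optimal patterns, which a first-order analysis cannot detect. Later work adds partial verifications [5], fail-stop errors [6], and dynamic programs for finite task chains [7]. In those papers, every checkpoint directly follows a guaranteed verification.

### 5.2 Inspection and commensurability

The interval $\ell^*$, and recurrences of the type (4), go back to the inspection problem of Barlow, Hunter and Proschan [8]. The function $F$ is a Frenkel–Kontorova energy with a discontinuous potential, and locking onto rational ratios is a classical feature of such models [9]. The cube-root scale in (16) is familiar from Jarník's count of lattice points on convex curves [10]. Encoding rational approximation by a diagonally rescaled lattice, as in Proposition 8, is a standard technique; see Dani [11]. Our proofs borrow these ideas but use no theorem from those papers.

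## 6 Conclusion

With Poisson errors during work, perfect verifications and newest-first rollback, some finite pattern is always optimal. This justifies the customary restriction to periodic strategies, but not the use of equal intervals. For rare errors, the size of the pattern depends on how well $\sqrt{C/V}$ is approximated by rationals. When $C/V$ is rational, it is either eventually constant or of order $\lambda^{-1/6}$. The gains over balanced patterns are of lower order, and the main practical lesson is that short patterns suffice.

We have not treated errors during checkpoints and verifications, nor other rollback protocols such as the binary search suggested in [1]. These change the function $\gamma$, and we do not know whether the exponent $1/6$ survives. It also remains to determine the growth of optimal patterns for irrational ratios that are not badly approximable.
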